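# The Noise Floor of Armijo-Type Hard Thresholding for Joint Sparse Recovery, and How to Remove It

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We ask whether Armijo-type hard thresholding (AHT) averages out noise as the number $p$ of measurement vectors grows. We assume white Gaussian noise, known row sparsity $s$, and a sensing matrix with $n$ unit columns and restricted isometry constant $\delta\le 1/2$ of order $2s$. In general it does not. A wrong support that is correlated with every unselected column traps AHT locally, for every descent step size rule and all large $p$, if the missed signal is below a signal-to-noise ratio independent of $p$. An explicit example fails from the zero start. We then prove that studentizing the rows and refitting removes this floor. For $\delta\le0.44$, the resulting algorithm finds the support in logarithmically many iterations if each nonzero row has energy at least $C(\sqrt{p\log n}+\log n)$ times the noise variance. This order is optimal. For small $\delta$, the required energy is at most $1+O(\delta)$ times what the best method needs with uncompressed data.

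**INDEX TERMS** Joint sparse recovery, Armijo-type hard thresholding, noise floor, support recovery, restricted isometry property.

## I. INTRODUCTION

In joint sparse recovery (JSR), we observe

$$Y=AX^*+\sigma_0N,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and the unknown $X^*\in\mathbb R^{n\times p}$ has exactly $s$ nonzero rows, indexed by $\Gamma^*$. Throughout, the columns $a_i$ of $A$ have unit norm, $s\le n/2$ is known, $X^*$ is deterministic, and $N$ has independent standard normal entries. The usual formulation is

$$\min \tfrac12\|AX-Y\|_F^2\quad\text{s.t.}\quad \|X\|_{r,0}\le s,\tag{2}$$

where $\|X\|_{r,0}$ counts nonzero rows. With $X_{(i)}$ denoting the $i$th row of $X$, put

$$E=\min_{i\in\Gamma^*}\|X^*_{(i)}\|^2/\sigma_0^2,\qquad \rho=E/p.$$

Thus $\rho$ is the signal-to-noise ratio (SNR) of the weakest row per measurement vector.

Pan and Zhu [1] proposed the Armijo-type hard thresholding (AHT) algorithm for (2). It combines the step size of normalized iterative hard thresholding [2] with a descent test. Their recovery theorem is noiseless, and their experiments use $p=4$ and weak noise. A main reason to collect many measurement vectors, however, is to find rows that are weaker than the noise. We therefore ask: *for fixed $\rho>0$, does AHT find $\Gamma^*$ once $p$ is large?*

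When $A$ is the identity, Butucea et al. [3] showed that selecting the $s$ largest rows of $Y$ is minimax. The energy needed is then of order $\sqrt{p\log n}+\log n$, so $\rho$ may tend to zero. For compressive matrices, the guarantees that we know for efficient methods fall short of this.

- Bounds for simultaneous greedy methods under the restricted isometry property (RIP) control the error by the norm of the noise [4]. They do not identify rows below the noise level.
- The support guarantee for the group Lasso in [5] needs $\rho\gtrsim1+(\log n)/p$ and a coherence condition. That for group splicing [6] needs $\rho$ to grow with $s$ and $n$.
- For simultaneous orthogonal matching pursuit, Determe et al. [7] gave theoretical and numerical evidence of errors that persist as $p\to\infty$. This is the closest precedent for our negative result.
- Subspace methods [8] do average noise, but their bounds on $p$ grow with $m$ and depend on the conditioning of the signal. The analysis of covariance fitting in [9] assumes independent random rows.

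Exhaustive decoders are studied in [10], [11]. For $p=1$, Ndaoud [12] obtained sharp support recovery by iterative hard thresholding.

In this paper, we show that AHT has an SNR floor which no descent rule for the step size removes (Theorem 1). It is at least of order $s/m$ for normalized Gaussian matrices with $s\gtrsim\log n$. Theorem 1 concerns local traps, and Theorem 5 gives a failure from the zero start. We then show that a studentized exchange algorithm needs only $E\ge C(\sqrt{p\log n}+\log n)$ when the RIP constant $\delta$ of order $2s$ is at most $0.44$ (Theorem 2). Nothing is assumed about the rank of $X^*$ or the correlation of its rows. This order is optimal for every sensing matrix (Theorem 3). For small $\delta$, the algorithm matches the optimum for the identity matrix up to a factor $1+O(\delta)$, for all $p$ (Theorem 4). To our knowledge, no efficient method was known to have either guarantee under the RIP alone when $p\gg\log n$.

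The ingredients of the algorithm are known. Its scores are those of stepwise regression [13] and order recursive matching pursuit [14]. Its exchanges are those of splicing [6], and the two are combined for $p=1$ in [15]. Our contribution is the floor and the analysis below the noise level.

Section II gives the algorithms and their analysis. Section III compares them on two examples, and Section IV concludes.

## II. ALGORITHMS AND CONVERGENCE

Except in Theorem 3, we assume that, for some $0<\delta\le1/2$,

$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2\quad\text{whenever }\|x\|_0\le2s.\tag{3}$$

For an index set $K$, $A_K$ is a column submatrix of $A$, while $X_K$ is a row submatrix of $X$. We write $P_K$ for the orthogonal projector onto the range of $A_K$, and $P_K^\perp=\mathrm{Id}-P_K$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $c,C$ are positive absolute constants that may change between occurrences. For numbers $w_i$, we put $w(K)=\sum_{i\in K}w_i$. In all proofs we rescale so that $\sigma_0=1$.

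Let $|T|=s$, and let $\bar X$ be the least squares fit of $Y$ supported on $T$. Define

$$F(T)=\|P_T^\perp Y\|_F^2,\qquad G=A^\top P_T^\perp Y,$$

$$d_i=\|P^\perp_{T\setminus\{i\}}a_i\|^2,\qquad q_i=d_i^{-1/2}P^\perp_{T\setminus\{i\}}a_i\qquad(1\le i\le n).$$

Let $Q_K$ have columns $q_i$, $i\in K$, and let $D_K=\operatorname{diag}(d_i)_{i\in K}$. The $i$th row of the pseudoinverse $A_T^+$ is $d_i^{-1/2}q_i^\top$. Hence

$$\bar X_{(i)}=d_i^{-1/2}q_i^\top Y\quad(i\in T),\qquad G_{(j)}=d_j^{1/2}q_j^\top Y\quad(j\notin T).\tag{4}$$

### A. ALGORITHMS

Let $\Pi$ keep $s$ rows of largest norm and set the others to zero. Put $G^k=A^\top(Y-AX^k)$ and $X^k(\alpha)=\Pi(X^k+\alpha G^k)$. AHT starts from the trial step

$$\alpha_k^0=\|G^k_\Gamma\|_F^2/\|A_\Gamma G^k_\Gamma\|_F^2,$$

where $\Gamma$ is the row support of $X^k$. When $X^k=0$, we use the row support of $\Pi(G^k)$, as in [2]. The step is reduced by powers of $\beta\in(0,1)$ until

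$$\|Y-AX^k(\alpha)\|_F^2\le\|Y-AX^k\|_F^2-\sigma\|X^k(\alpha)-X^k\|_F^2,$$

where $\sigma>0$, and then $X^{k+1}=X^k(\alpha)$. The algorithm stops if $G^k_\Gamma=0$.

**Definition 1:** A *descent thresholding sequence* satisfies $X^{k+1}=X^k(\alpha_k)$ for some $\alpha_k>0$, and $\|Y-AX^{k+1}\|_F\le\|Y-AX^k\|_F$.

This includes AHT for all $\sigma$ and $\beta$, as well as exact line search over $\alpha$. The alternative that we study is the following.

**Algorithm 1** Studentized Hard Thresholding (SHT)

- **Step 1.** Choose any index set $T$ of size $s$.
- **Step 2.** Compute the scores $w_i=\|q_i^\top Y\|^2$, $1\le i\le n$.
- **Step 3.** For $t=1,\dots,s$, form $T_t$ by exchanging the $t$ lowest-scoring indices in $T$ for the $t$ highest-scoring indices outside $T$.
- **Step 4.** If $\min_tF(T_t)<F(T)$, replace $T$ by a minimizing $T_t$ and go to Step 2. Otherwise, return $T$ and $\bar X$.

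**Remark 1:** By (4), noise adds $\sigma_0^2p/d_i$ to the expected energy of a selected row, but only $\sigma_0^2p\,d_j$ to that of a gradient row. This mismatch grows linearly in $p$, just as the signal does. In contrast, noise adds the same amount $\sigma_0^2p$ to every expected score, so SHT does not need to know $\sigma_0$. One iteration costs $O(mn(p+s))$ operations plus $s$ least squares fits.

**Lemma 1:** We have $1-\delta^2\le d_i\le1$. If $|K|\le s$ and either $K\subseteq T$ or $K\subseteq T^c$, then $\|Q_K-A_K\|\le C\delta$.

*Proof:* Clearly $d_i\le1$. Let $M$ be the Gram matrix of the columns in $T\cup\{i\}$, so that $d_i^{-1}=(M^{-1})_{ii}$. On $[1-\delta,1+\delta]$ we have $x^{-1}\le(2-x)/(1-\delta^2)$. Since $M_{ii}=1$, it follows that $d_i^{-1}\le(1-\delta^2)^{-1}$.

If $K\subseteq T^c$, then (3) gives $\|A_T^\top A_K\|\le\delta$, so

$$\|P_TA_K\|\le\delta/\sqrt{1-\delta}.\tag{5}$$

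Now use $Q_K=(A_K-P_TA_K)D_K^{-1/2}$. If $K\subseteq T$, use $Q_T=A_T(A_T^\top A_T)^{-1}D_T^{1/2}$. □

**Lemma 2:** Let $\ell\ge\log n$ and $\psi=\sqrt{p\ell}+\ell$. For each $t=1,\dots,s$, fix at most $n^{6t}$ symmetric $m\times m$ matrices $B$ of rank at most $4t$, and at most $n^{6t}$ matrices $W\in\mathbb R^{m\times p}$. With probability at least $1-e^{-\ell}$, all of them satisfy

$$|\langle N,BN\rangle-p\operatorname{tr}B|\le C\|B\|\,t\psi,\qquad|\langle W,N\rangle|\le C\|W\|_F\sqrt{t\psi}.$$

*Proof:* For standard normal $g$ and $|y|<1/2$, we have $\log\mathbb Ee^{y(g^2-1)}\le y^2/(1-2|y|)$. Diagonalizing $B$ and applying the Chernoff bound as in [16] gives

$$|\langle N,BN\rangle-p\operatorname{tr}B|\le2\|B\|_F\sqrt{px}+2\|B\|x$$

except with probability $2e^{-x}$. Likewise, $|\langle W,N\rangle|\le\sqrt{2x}\|W\|_F$ except with probability $2e^{-x}$. Take $x=10t\ell$ and use $\|B\|_F\le2\sqrt t\|B\|$. The total failure probability is at most $4\sum_{t\ge1}e^{-4t\ell}\le e^{-\ell}$. □

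### B. ANALYSIS OF THE NOISE FLOOR

**Theorem 1:** Assume (3). Fix $T$ with $|T|=s$ and $\ell\ge\log n$, and put

$$r=\min_{j\notin T}\|A_T^\top a_j\|,\qquad\mu=\max_{j\notin T}\frac{\|a_j^\top P_T^\perp AX^*\|^2}{p\sigma_0^2}.$$

Suppose that $r>0$, $\mu\le cr^2$ and $p\ge Cr^{-4}\ell$. Then, with probability at least $1-e^{-\ell}$, there is $\varepsilon>0$ with the following property. Every descent thresholding sequence with $X^0$ supported on $T$ and $\|A(X^0-\bar X)\|_F\le\varepsilon$ remains supported on $T$ forever.

*Proof:* Take $I\subseteq T$ and $J\subseteq T^c$ with $|I|=|J|=t\ge1$. Let $X'$ be the restriction of $\bar X+\alpha G$ to $(T\setminus I)\cup J$. Put $V=A_I(A_T^+)_I$ and $R=A_J^\top P_T^\perp$. Both have rank at most $t$ and norm at most $C$. Since $G_T=0$,

$$\Delta:=\|Y-AX'\|_F^2-F(T)=\|(V-\alpha A_JR)Y\|_F^2-2\alpha\|RY\|_F^2.$$

Write $\Delta=\langle Y,B(\alpha)Y\rangle$, where $B(\alpha)=B_0+\alpha B_1+\alpha^2B_2$ is symmetric.

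We first bound its trace. The matrix $V$ is idempotent of rank $t$, so $\|V\|_F^2\ge t$. Also $\langle V,A_JR\rangle=0$, because $V=VP_T$ and $R=RP_T^\perp$. Finally, $\|R\|_F^2=\langle P_JP_T^\perp,A_JR\rangle$. Completing the square gives

$$\begin{aligned}\operatorname{tr}B(\alpha)&\ge t+\alpha^2\|A_JR\|_F^2-2\alpha\|R\|_F^2\\&\ge t-\|P_JP_T^\perp\|_F^2=\|P_JP_T\|_F^2\ge\frac{\|A_J^\top A_T\|_F^2}{(1+\delta)^2}\ge\frac49tr^2.\end{aligned}$$

Moreover, $\|A_JR\|_F^2\ge\|R\|_F^2/2$, and $\|R\|_F^2=d(J)\ge3t/4$. For $\alpha\ge8$, the first line is therefore at least $t+3\alpha^2t/16$. Since $r\le1$, there is an absolute $c_1>0$ such that

$$\operatorname{tr}B(\alpha)\ge c_1(1+\alpha^2)tr^2\qquad\text{for all }\alpha>0.$$

Now put $Z=AX^*$, $a=\|VZ\|_F$ and $b=\|RZ\|_F$, so that $b^2\le tp\mu$. The matrices $B_0Z$, $B_1Z$, $B_2Z$ have Frobenius norms at most $Ca$, $C(a+b)$, $Cb$, respectively. Apply Lemma 2 to them and to $B_0,B_1,B_2$, for all $I$ and $J$. Simultaneously for all $\alpha>0$,

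$$\begin{aligned}\langle Z,B(\alpha)Z\rangle&\ge a^2/2-C(1+\alpha^2)b^2,\\2|\langle B(\alpha)Z,N\rangle|&\le C\big((1+\alpha)a+(1+\alpha^2)b\big)\sqrt{t\psi}\le a^2/2+C(1+\alpha^2)(b^2+t\psi),\\\langle N,B(\alpha)N\rangle&\ge(1+\alpha^2)t(c_1r^2p-C\psi).\end{aligned}$$

Combining these bounds with the hypotheses yields

$$\Delta\ge(1+\alpha^2)t(c_1r^2p-Cp\mu-C\psi)\ge\tfrac12c_1(1+\alpha^2)r^2p.\tag{6}$$

Finally, let $X=\bar X+U$ be supported on $T$, with $\|AU\|_F\le\varepsilon\le1$. Its squared residual is $F(T)+\|AU\|_F^2$. Its gradient step is $\bar X+\alpha G+(\mathrm{Id}-\alpha A^\top A)U$. After restriction to any $s$ rows, the last term changes the squared residual by at most $L(1+\alpha^2)\varepsilon$, where $L$ depends only on $A$ and $Y$.

For small $\varepsilon$, (6) therefore shows that every restriction to a set other than $T$ increases the residual. A descent step must keep $T$, and it then cannot increase $\|A(X-\bar X)\|_F$. Induction finishes the proof. □

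**Remark 2:** If $T$ misses only the weakest true row, then $\mu\le\rho$. Thus $\rho\le cr^2$ creates a trap for all large $p$. If no two columns are orthogonal, put $r_0=\min_Tr>0$ and take $\ell=(s+1)\log n$. When $\|X^*\|_F^2\le cr_0^2p\sigma_0^2$ and $p\ge Cr_0^{-4}s\log n$, all $\binom ns$ supports are traps, with probability at least $1-1/n$. Since (6) holds for every $I$ and $J$, changing only the rule for selecting rows does not help.

### C. RATE OF CONVERGENCE OF SHT

From now on, for a given $T$ we write

$$I=T\setminus\Gamma^*,\qquad J=\Gamma^*\setminus T,\qquad t=|I|=|J|,\qquad h=\|X_J^*\|_F^2.$$

There are at most $n^{2t}$ sets $T$ with a given $t$. Let $\varphi(T)$, $w^\circ$, $X^\circ$, $G^\circ$ denote $F(T)$, $w$, $\bar X$, $G$ computed with $AX^*$ in place of $Y$. The following noiseless estimates are of the kind used for replacement algorithms in [17].

**Lemma 3:** Let $\tau=\delta/(1-\delta^2)$. Then:

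(i) $(1-\delta)h\le\varphi(T)\le(1+\delta)h$.

(ii) $w^\circ(J)\ge(1-\delta)\varphi(T)$ and $w^\circ(I)\le\tau^2w^\circ(J)$.

(iii) If $I'\subseteq T$ and $J'\subseteq T^c$ have equal size and $T'=(T\setminus I')\cup J'$, then

$$\varphi(T)-\varphi(T')\ge(1-\delta)w^\circ(J')-\frac{w^\circ(I')}{1-\delta}.$$

*Proof:* Let $M$ be the Gram matrix of the columns in $T\cup J$, and let $U=(X^*-X^\circ)_{T\cup J}$. Then $\varphi(T)=\langle U,MU\rangle$ and $U_J=X_J^*$. This gives the lower bound in (i). The upper bound follows from $\varphi(T)=\|P_T^\perp A_JX_J^*\|_F^2$.

The matrix $MU=G^\circ_{T\cup J}$ vanishes on $T$. Therefore

$$\varphi(T)\le\|G_J^\circ\|_F^2/(1-\delta),\qquad-X_I^\circ=(M^{-1})_{IJ}G_J^\circ.$$

Since $\|M^{-1}-(1-\delta^2)^{-1}\mathrm{Id}\|\le\tau$, this off-diagonal block has norm at most $\tau$. Now (ii) follows from (4) and $d_i\le1$.

For (iii), let $U'$ equal $-X^\circ$ on $I'$, $G^\circ/(1+\delta)$ on $J'$, and zero elsewhere. Then $X^\circ+U'$ is supported on $T'$, so

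$$\begin{aligned}\varphi(T')&\le\varphi(T)-2\langle G^\circ,U'\rangle+(1+\delta)\|U'\|_F^2\\&=\varphi(T)-\frac{\|G^\circ_{J'}\|_F^2}{1+\delta}+(1+\delta)\|X^\circ_{I'}\|_F^2.\end{aligned}$$

Apply (4) and $d_i\ge1-\delta^2$. □

The sets visited by SHT depend on the noise, so we need bounds that are uniform in $T$. For a single score, a union bound over $n^{2t}$ sets would lose a factor $\sqrt t$ or more. We avoid this loss by estimating only sums of $t$ scores.

**Theorem 2:** Assume (3) with $\delta\le0.44$. Let $\ell\ge\log n$ and suppose that

$$E\ge C_0(\sqrt{p\ell}+\ell),$$

where $C_0$ is an absolute constant. With probability at least $1-e^{-\ell}$, SHT returns $\Gamma^*$ and the global minimizer of (2) from every initial set. Every iteration with $T\ne\Gamma^*$ multiplies $F(T)-F(\Gamma^*)$ by at most $0.995$. The number of iterations is at most $C\log\big(2\|X^*\|_F^2/(\sigma_0^2E)\big)$.

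*Proof:* Put $H(T)=F(T)-F(\Gamma^*)$. Then

$$H(T)=\varphi(T)+2\langle P_T^\perp A_JX_J^*,N\rangle+\langle N,(P_{\Gamma^*}-P_T)N\rangle.\tag{7}$$

The matrix $P_{\Gamma^*}-P_T$ has trace zero, norm at most one and rank at most $2t$. If $|K|=t$ and $K\subseteq T$ or $K\subseteq T^c$, then

$$w(K)=w^\circ(K)+2\langle Q_KQ_K^\top AX^*,N\rangle+\langle N,Q_KQ_K^\top N\rangle.$$

Here $\operatorname{tr}Q_KQ_K^\top=t$, and $\|Q_K\|\le C$ by Lemma 1. Lemma 2 gives, for all such $T$ and $K$,

$$|H(T)-\varphi(T)|\le C\sqrt{\varphi(T)t\psi}+Ct\psi,\tag{8}$$

$$|w(K)-pt-w^\circ(K)|\le C\sqrt{w^\circ(K)t\psi}+Ct\psi.$$

By Lemma 3(i), $\varphi(T)\ge tE/2\ge C_0t\psi/2$. Set $\epsilon=10^{-4}$. For sufficiently large $C_0$, we obtain

$$|H(T)-\varphi(T)|\le\epsilon\varphi(T),\qquad|w(K)-pt-w^\circ(K)|\le\epsilon\big(w^\circ(K)+\varphi(T)\big).\tag{9}$$

In particular, $\Gamma^*$ is the unique minimizer of $F$.

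Let $T\ne\Gamma^*$, and consider the candidate $T_t=(T\setminus I')\cup J'$ with $t=|J|$. By construction, $w(J')\ge w(J)$ and $w(I')\le w(I)$. The terms $pt$ cancel in both comparisons. Put $g=w^\circ(J)$, so that $\varphi(T)\le2g$. From (9) and Lemma 3(ii),

$$w^\circ(J')\ge\frac{1-5\epsilon}{1+\epsilon}g\ge(1-6\epsilon)g,$$

$$w^\circ(I')\le\frac{(1+\epsilon)\tau^2+4\epsilon}{1-\epsilon}g\le(\tau^2+12\epsilon)g.$$

Lemma 3(iii) now gives

$$\varphi(T)-\varphi(T_t)\ge\Big(1-\delta-\frac{\tau^2}{1-\delta}-30\epsilon\Big)g.$$

The quantity $1-\delta-\tau^2/(1-\delta)$ decreases in $\delta$ and exceeds $0.028$ at $\delta=0.44$. Hence $\varphi(T_t)\le0.99\varphi(T)$, and (9) gives $H(T_t)\le0.995H(T)$. Step 4 does at least as well as this candidate.

Initially $H\le2\|X^*\|_F^2$, whereas $H\ge E/2$ on every wrong support. This proves the iteration bound. □

**Remark 3:** For any $0<\rho\le1$, it suffices to have $p\ge C\rho^{-2}\log n$ measurement vectors. This number does not depend on $m$, $s$ or the rank of $X^*$.

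### D. OPTIMALITY

The next bound is a standard application of Fano's inequality. We include it because Theorem 4 uses it.

**Theorem 3:** Let $n\ge32$, and let $A$ be any matrix with unit columns. Suppose that some estimator finds $\Gamma^*$ with probability at least $1/2$ for every $X^*$ whose $s$ nonzero rows have squared norm $\sigma_0^2E$. Then

$$E\ge\tfrac15\big(\sqrt{p\log n}+\log n\big).$$

*Proof:* Fix $s-1$ nonzero rows, and let $\mathbb P_0$ be the law of $Y$ with only these rows present. Let $\mathbb P_j$ be the law when a further row $z$, with independent uniform entries $\pm\sqrt{E/p}$, is placed at index $j$. There are $n'=n-s+1>n/2$ choices of $j$.

Convexity gives $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le E/2$. With $z'$ an independent copy of $z$, Jensen's inequality also gives

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\log\mathbb Ee^{\langle z,z'\rangle}=p\log\cosh(E/p)\le E^2/(2p).$$

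By Fano's inequality,

$$\tfrac12\min\{E,E^2/p\}\ge\tfrac12\log n'-\log2\ge\tfrac15\log n,$$

which implies the claim. □

We now compare SHT with the best possible use of uncompressed data.

**Theorem 4:** There are absolute constants $\delta_0,C_1>0$ for which the following holds. Let $n\ge32$ and $\eta\le1/4$. Suppose that, in model (1) with the $n\times n$ identity matrix, some estimator has error probability at most $\eta$ for every signal whose $s$ nonzero rows have squared norm $\sigma_0^2E_0$. If $A$ satisfies (3) with $\delta\le\delta_0$ and

$$E\ge(1+C_1\delta)E_0,$$

then, with probability at least $1-6\sqrt\eta-1/n$, SHT returns $\Gamma^*$ from every initial set. It uses at most $C\log\big(\|X^*\|_F^2/(\delta\sigma_0^2E)\big)$ iterations.

*Proof:* Take $\ell=\log n$. Theorem 3 gives $\psi\le5E_0$, so $t\psi\le5h$ for every $T$. We compare the scores with

$$v_i=\|X^*_{(i)}+a_i^\top N\|^2,\qquad\Phi(T)=v(\Gamma^*)-v(T)=v(J)-v(I).$$

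The $v_i$ do not depend on $T$. Each has the same marginal law as a squared row norm in the identity model.

*Part 1: comparison.* We claim that, with probability at least $1-1/n$,

$$|H(T)-\Phi(T)|\le C_2\delta h,\qquad|w(K)-v(K)|\le C_2\delta\big(h+\|X_K^*\|_F^2\big)\tag{10}$$

for all $T$ and all $K$ of size $t$ contained in $T$ or in $T^c$. Here $C_2$ is absolute. We apply Lemma 2 once, to the matrices in (7) and those below, so that (8) holds as well.

By (7),

$$H(T)-\Phi(T)=\varphi(T)-h-2\langle P_TA_JX_J^*,N\rangle+\langle N,BN\rangle,$$

where $B=P_{\Gamma^*}-P_T-A_JA_J^\top+A_IA_I^\top$ has trace zero and rank at most $4t$. Put $\Lambda=T\cap\Gamma^*$. Then $P_{\Gamma^*}-P_\Lambda$ projects onto the range of $\tilde A=P_\Lambda^\perp A_J$. By (5), $\|\tilde A-A_J\|\le C\delta$. The Schur complement $\tilde A^\top\tilde A$ has spectrum in $[1-\delta,1+\delta]$. Thus

$$\|P_{\Gamma^*}-P_\Lambda-A_JA_J^\top\|\le C\delta.$$

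The same argument applies to $P_T-P_\Lambda$ and $A_I$, so $\|B\|\le C\delta$. Lemma 2, Lemma 3(i) and (5) now give the first bound in (10).

For the second, put $Z_K=Q_K^\top AX^*$. If $K\subseteq T$, then

$$Z_K=D_K^{1/2}\big(X_K^*+(A_T^+A_JX_J^*)_K\big),\qquad\|A_T^+A_J\|\le2\delta.$$

If $K\subseteq T^c$, then $Z_K=D_K^{-1/2}A_K^\top P_T^\perp A_JX_J^*$. By (3) and (5), the matrix multiplying $X_J^*$ is within $C\delta$ of the $(K,J)$ block of the identity, and that block maps $X_J^*$ to $X_K^*$. In both cases,

$$\|Z_K-X_K^*\|_F\le C\delta\big(\sqrt h+\|X_K^*\|_F\big).$$

By Lemma 1, a bound of the same form holds for $W=Q_KZ_K-A_KX_K^*$. Now

$$w(K)-v(K)=\|Z_K\|_F^2-\|X_K^*\|_F^2+2\langle W,N\rangle+\langle N,(Q_KQ_K^\top-A_KA_K^\top)N\rangle.$$

The last matrix has trace zero, rank at most $2t$ and norm at most $C\delta$. Lemma 2 completes the proof of (10).

*Part 2: separation.* In the identity model, choose the support uniformly, and choose the directions of its rows independently and uniformly. The likelihood ratio of a row is increasing in its norm. The Bayes rule therefore selects the $s$ largest rows, as in [3], and its error probability is at most $\eta$.

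Let $M_0$ be the maximum of $n-s$ central $\chi_p^2$ variables, and let $M_1$ be the minimum of $s$ noncentral $\chi_p^2(E_0)$ variables, all independent. We have shown that $\mathbb P(M_1\le M_0)\le\eta$. By continuity, choose $\lambda$ such that

$$\mathbb P(M_0>\lambda)=\mathbb P(M_1\le\lambda)=:\theta.$$

Independence gives $\theta^2\le\eta$. Both $(n-s)\mathbb P(\chi_p^2>\lambda)$ and $s\,\mathbb P(\chi_p^2(E_0)\le\lambda)$ are at most $-\log(1-\theta)\le2\sqrt\eta$.

Return to $A$. Put $z_i=a_i^\top N$, and for $i\in\Gamma^*$ write $X^*_{(i)}=\sqrt{E_i}\,\xi_i$ with $\|\xi_i\|=1$. A union bound, which needs no independence, shows that with probability at least $1-6\sqrt\eta$,

$$\|z_i\|^2\le\lambda\quad(1\le i\le n),\qquad\|\sqrt{E_0}\,\xi_i+z_i\|^2>\lambda\quad(i\in\Gamma^*).$$

These two inequalities force $\langle\xi_i,z_i\rangle>-\sqrt{E_0}/2$. Hence, for $i\in\Gamma^*$,

$$v_i=\|\sqrt{E_0}\,\xi_i+z_i\|^2+(E_i-E_0)\Big(1+\frac{2\langle\xi_i,z_i\rangle}{\sqrt{E_i}+\sqrt{E_0}}\Big)\ge\lambda+\frac{E_i-E_0}{2}.$$

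Set $\gamma=20C_2\delta$ and $C_1=80C_2$, and choose $\delta_0\le1/2$ so that $\gamma\le1/4$. Since $E_i\ge(1+4\gamma)E_0$,

$$v_i\ge\lambda+\gamma E_i\quad(i\in\Gamma^*),\qquad v_j\le\lambda\quad(j\notin\Gamma^*).$$

*Part 3: contraction.* Put $u_i=|v_i-\lambda|$ and $\epsilon=1/20$. Then $\Phi(T)=u(I)+u(J)\ge\gamma h$, and (10) yields

$$|H(T)-\Phi(T)|\le\epsilon\Phi(T),\qquad|w(K)-v(K)|\le\epsilon\big(\Phi(T)+u(K\cap\Gamma^*)\big).\tag{11}$$

Let $T\ne\Gamma^*$, and again take $T_t=(T\setminus I')\cup J'$ with $t=|J|$. Since $w(J')\ge w(J)$ and $J'\cap\Gamma^*\subseteq J$,

$$v(J)-v(J')\le4\epsilon\Phi(T).$$

Next, $v(I')-v(I)=u(I'\cap\Gamma^*)+u(I\setminus I')\ge u(I'\cap\Gamma^*)$. Together with $w(I')\le w(I)$ and (11), this gives

$$(1-\epsilon)\big(v(I')-v(I)\big)\le2\epsilon\Phi(T).$$

Therefore

$$\Phi(T_t)=v(J)-v(J')+v(I')-v(I)\le8\epsilon\Phi(T),$$

and (11) implies $H(T_t)\le H(T)/2$. On wrong supports $H\ge0.95\gamma E$, while initially $H\le C\|X^*\|_F^2$ by (8). Thus SHT reaches $\Gamma^*$ within the stated number of iterations and stops there. □

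**Corollary 1:** Suppose that $n\to\infty$, $p/\log n\to\infty$ and $\delta\to0$. For any fixed $\epsilon>0$, SHT returns $\Gamma^*$ with probability tending to one if

$$E\ge(2+\epsilon)\sqrt p\,\big(\sqrt{\log n}+\sqrt{\log s}\big).$$

*Proof:* Let $E_0$ be the right-hand side with $\epsilon/2$ in place of $\epsilon$, so that $E_0=o(p)$. We use the inequalities of [16] and [18, Lemma 8.1]:

$$\mathbb P\big(\chi_p^2\ge p+2\sqrt{px}+2x\big)\le e^{-x},$$

$$\mathbb P\big(\chi_p^2(E_0)\le p+E_0-2\sqrt{(p+2E_0)y}\big)\le e^{-y}.$$

Take $x=\log n+\sqrt{\log n}$ and $y=\log s+\sqrt{\log n}$. Eventually the second threshold exceeds the first. Selecting the largest rows in the identity model then has error at most $2e^{-\sqrt{\log n}}$, and Theorem 4 applies. □

## III. EXAMPLES

The comparisons in this section are proved rather than simulated.

### A. GAUSSIAN MATRICES

Let $A$ have independent Gaussian columns, normalized to unit length. If $m\ge Cs\log(en/s)$, then (3) holds with $\delta=0.44$ with high probability [19, Theorem 5.65].

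Fix $X^*$, and obtain $T$ by replacing its weakest index with a fixed wrong index. For $j\notin T$, the projection bound of [20] gives $\|P_Ta_j\|^2\ge s/(2m)$ except with probability $e^{-s/11}$. Also $\|A_T^\top a_j\|^2\ge(1-\delta)\|P_Ta_j\|^2$. If $s\ge22\log n$, it follows that $r^2\ge s/(4m)$ with high probability.

Theorems 1 and 2 therefore both apply when

$$0<\rho\le c\,s/m,\qquad p\ge C\rho^{-2}\log n.$$

With high probability, SHT finds $\Gamma^*$ from every start, while AHT started on $T$ near its least squares fit never leaves $T$.

### B. COMPARISON FROM THE STANDARD START

Let $s\ge2$, $0<\delta\le1/2$ and $b=\delta/\sqrt2$. Let $A_0\in\mathbb R^{(s+1)\times(s+1)}$ have columns

$$a_i=e_i\quad(i\le s),\qquad a_{s+1}=b(e_1+e_2)+\sqrt{1-\delta^2}\,e_{s+1}.$$

Its Gram matrix has eigenvalues $1$ and $1\pm\delta$. Put $A=\operatorname{diag}(A_0,A_1)$, where $A_1$ is any matrix with at least $s$ unit columns that satisfies (3). Then $A$ satisfies (3), and we may arrange that $m<n$.

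Choose a row $z$ with $\|z\|^2=p\rho\sigma_0^2$. Set $X^*_{(1)}=-z/b$ and $X^*_{(i)}=z$ for $3\le i\le s+1$, with all other rows zero. The set $T=\{1,\dots,s\}$ is a wrong support.

**Theorem 5:** In this example, fix $0<\rho\le\delta^2$. With probability tending to one as $p\to\infty$:

(i) For all $\sigma$ and $\beta$, every iterate of AHT started at $X^0=0$ is supported on $T$.

(ii) Suppose that Algorithm 1 ranks indices by $\|\bar X_{(i)}\|$ and $\|G_{(j)}\|$, as in [6], instead of by $w$. Started from the $s$ largest rows of $A^\top Y$, it returns $T$.

*Proof:* For a fixed vector $x$, the ratio $\|x^\top AX^*\|^2/p$ does not depend on $p$, and $\|x^\top Y\|^2/p$ converges in probability to this ratio plus $\|x\|^2$.

For $x=a_i$ with $i\in T$, the limit is at least $1+b^2\rho$. For $x=a_j$ with $j\notin T$, it equals $1$, since $a_j^\top AX^*=0$. For $x=P_T^\perp a_j$, it equals $1$ if $j>s+1$. For $j=s+1$, it equals

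$$(1-\delta^2)\big(1+(1-\delta^2)\rho\big)<1.$$

Thus, with probability tending to one,

$$\min_{i\in T}\|a_i^\top Y\|>\max_{j\notin T}\max\big\{\|a_j^\top Y\|,\|a_j^\top P_T^\perp Y\|\big\}.\tag{12}$$

In particular, $T$ indexes the $s$ largest rows of $A^\top Y$.

(i) Suppose that $X^k=\theta\bar X$ with $0\le\theta\le1$, as holds for $k=0$. If AHT has not stopped, its trial step is $1$, because $A_T$ is orthonormal. For $0<\alpha\le1$, the rows of $X^k+\alpha G^k$ are

$$\big(\theta+\alpha(1-\theta)\big)a_i^\top Y\quad(i\in T),\qquad\alpha a_j^\top\big((1-\theta)Y+\theta P_T^\perp Y\big)\quad(j\notin T).$$

The factor $\theta+\alpha(1-\theta)$ lies in $[\alpha,1]$. By (12), thresholding keeps $T$, and the induction continues.

(ii) The $s$ largest gradient rows outside $T$ all belong to the block $A_1$. Exchanging $t$ indices of $T$ for $t$ indices of this block changes $F/p$ by an amount whose limit is at least $t(1+b^2\rho)-t>0$. Every proposed exchange is therefore rejected. □

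For $\delta\le0.44$, Theorem 2 shows that SHT solves the same example with probability tending to one. Part (ii) shows that refitting alone is not enough, and Remark 2 shows that rescoring alone is not enough.

## IV. CONCLUSION

Under white Gaussian noise, more measurement vectors need not rescue AHT: below an SNR independent of $p$, wrong supports can trap every descent step size rule. Studentizing and refitting remove this floor. For unit columns, known sparsity and $\delta\le0.44$, SHT attains the optimal order of row energy. For small $\delta$, it loses only a factor $1+O(\delta)$ against uncompressed observation. We have not optimized the constants or the value $0.44$, and we have not determined the floor of AHT from the zero start for Gaussian matrices.

## REFERENCES

[1] L. Pan and X. Zhu, "An Armijo-type hard thresholding algorithm for joint sparse recovery," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3097216.

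[2] T. Blumensath and M. E. Davies, "Normalized iterative hard thresholding: Guaranteed stability and performance," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

[3] C. Butucea, E. Mammen, M. Ndaoud, and A. B. Tsybakov, "Variable selection, monotone likelihood ratio and group sparsity," arXiv:2112.15042.

[4] J. D. Blanchard, M. Cermak, D. Hanle, and Y. Jing, "Greedy algorithms for joint sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, 2014.

[5] K. Lounici, M. Pontil, S. van de Geer, and A. B. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Ann. Statist.*, vol. 39, no. 4, 2011.

[6] Y. Zhang, J. Zhu, J. Zhu, and X. Wang, "A splicing approach to best subset of groups selection," arXiv:2104.12576.

[7] J.-F. Determe, J. Louveaux, L. Jacques, and F. Horlin, "On the noise robustness of simultaneous orthogonal matching pursuit," arXiv:1602.03400.

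[8] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[9] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[10] G. Tang and A. Nehorai, "Performance analysis for sparse support recovery," *IEEE Trans. Inf. Theory*, vol. 56, no. 3, 2010.

[11] Y. Jin and B. D. Rao, "Support recovery of sparse signals in the presence of multiple measurement vectors," arXiv:1109.1895.

[12] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," arXiv:2008.12236.

[13] M. A. Efroymson, "Multiple regression analysis," in *Mathematical Methods for Digital Computers*. Wiley, 1960.

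[14] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[15] Z. Zhu, Y. Zhang, and Y. Xia, "Best subset selection: Optimal pursuit for feature selection and elimination," in *Proc. Int. Conf. Mach. Learn.*, 2025.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, 2000.

[17] P. Jain, A. Tewari, and I. S. Dhillon, "Orthogonal matching pursuit with replacement," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.

[18] L. Birgé, "An alternative point of view on Lepski's method," in *State of the Art in Probability and Statistics*. IMS, 2001.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

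[20] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, vol. 22, no. 1, 2003.
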